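# DIMENSION THRESHOLDS FOR HIGHER-ORDER DIMENSION REDUCTION WITH CONTOUR-PROJECTED ELLIPTICAL PREDICTORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Suppose that a response depends on a $p$-dimensional elliptical predictor through a $d$-dimensional subspace, and that the standardized predictor is projected onto the unit sphere. We ask when the best single direction lies in that subspace, if directions are compared by a nonzero sum of squared harmonic moments of order at most $L$. Such criteria include principal Hessian directions and least squares with a polynomial link of degree $L$. Let $1/D=\sum_{k=1}^L(p+2k-3)^{-1}$. If $d<D$, all the best directions lie in the subspace, for every elliptical distribution and every response. If $d>D+1$, there are counterexamples. For $L=2$, the first condition is the condition $p>2d$ of Luo (2018). For fixed $d\ge2$ and $p\to\infty$, the largest order without counterexamples is asymptotic to $(e^{2/(d-1)}-1)p/2$. With an unrestricted link and $d\ge 2$, the squared sine of the angle between a best direction and the subspace is less than $4d^2(\log p)/p$, with no condition on smoothness or signal strength. For fixed $d$, this rate is optimal up to the logarithm. The main tool is a Bernstein inequality for polynomials of unequal degrees.

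*Key words and phrases:* Bernstein inequality, central subspace, contour projection, Fisher consistency, projection pursuit regression, spherical harmonics.

## 1. Introduction

In sufficient dimension reduction, a response $Y$ and a predictor $X\in\mathbb R^p$ satisfy

$$Y\perp\!\!\!\perp X\mid PX,\tag{1.1}$$

where $P$ is the orthogonal projection onto a subspace $\mathcal S$ of dimension $d<p$. The smallest such subspace, when it exists, is the central subspace (Cook (1998)). Many methods assign a score to each direction and report the directions with the highest score. The least one can ask of such a method is Fisher consistency: in the population, the reported directions should belong to $\mathcal S$.

For a linear least squares fit, ellipticity of $X$ is enough (Li and Duan (1989)). For a standard normal predictor the link can be arbitrary, because the part of $X$ orthogonal to $\mathcal S$ is independent noise. For other elliptical predictors, the magnitude of that part carries information about $Y$, and a nonlinear method can be misled by it.

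Luo (2018) quantified this effect for principal Hessian directions (pHd; Li (1992)) and directional regression (Li and Wang (2007)). When the conditional variances of $X$ are quadratic, he showed that the leading direction lies exactly in $\mathcal S$ if $p>2d$. The extreme member of his family is the uniform distribution on a sphere. This member has a special role, since every elliptical predictor is reduced to it by the contour projection $X\mapsto X/\|X\|$ (Wang, Ni and Tsai (2008); Luo, Wang and Tsai (2009)).

It is natural to ask how far this exactness extends. Can one use third or tenth moments, fit a polynomial link (Hokanson and Constantine (2018)), or leave the link free as in projection pursuit regression (Friedman and Stuetzle (1981))?

Three lines of work bear on the question. The first uses symmetry. Yin, Li and Cook (2008) studied successive extraction of directions under ellipticity, with an information criterion. For the criteria considered here, symmetry puts the best direction in $\mathcal S$ if it is unique up to sign and $p-d\ge2$. It does not decide whether uniqueness holds, since a best direction outside $\mathcal S$ comes with a whole sphere of equally good ones.

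The second line concerns approximate normality in high dimensions (Hall and Li (1993); Steinberger and Leeb (2018)). It bounds absolute errors, so it yields approximate conclusions for signals that dominate those errors.

The third uses harmonic analysis. Bietti, Bruna and Pillaud-Vivien (2023) described the least squares landscape for normal predictors. Bruna, Pillaud-Vivien and Zweig (2023) treated spherical predictors with one index and a known link. Latourelle-Vigeant and Misiakiewicz (2026) characterized the complexity of learning multi-index models with spherical predictors, for fixed $d$ and large $p$. To our knowledge, the range of $(p,d)$ in which a criterion of a given order above two is exactly Fisher consistent has not been determined.

We show that, for order $L$, the answer is governed by

$$D(p,L)=\Big(\frac1{p-1}+\frac1{p+1}+\cdots+\frac1{p+2L-3}\Big)^{-1}.\tag{1.2}$$

After contour projection, Fisher consistency always holds if $d<D(p,L)$, and it can fail if $d>D(p,L)+1$. We also find the asymptotically exact critical order for each fixed $d\ge2$, and the worst bias under an unrestricted link, up to a logarithm.

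Section 2 defines the criteria, and Section 3 gives the finite-dimensional results. Section 4 treats unrestricted links, and Section 5 the critical order. Section 6 contrasts these results with those for kernel matrices. All proofs are in the Appendix.

## 2. Harmonic Indices for Elliptical Predictors

Throughout, $p\ge3$, $1\le d<p$ and $m=p-d$. We assume that $X$ has been standardized by its center and scatter matrix, so that it is spherical, and that $X\neq0$ almost surely. Then $U=X/\|X\|$ is uniform on the unit sphere $\mathbb S$ and independent of $R=\|X\|$. No moments of $X$ are needed unless stated.

Let $Q=I_p-P$. For $b\in\mathbb S$, the quantity $s(b)=\|Qb\|^2$ is the squared sine of the angle between $b$ and $\mathcal S$. We call a function *invariant* if it is unchanged by every orthogonal map $O$ that fixes $\mathcal S$ pointwise. By (1.1), $(OX,Y)$ has the same distribution as $(X,Y)$ for these maps.

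A *harmonic index of order $L$* is a function

$$I(b)=\sum_{\ell=1}^L\|H_\ell(b)\|^2,\qquad b\in\mathbb S,\tag{2.1}$$

that is not identically zero, where each $H_\ell$ is an invariant homogeneous harmonic polynomial of degree $\ell$ with coefficients in a real Hilbert space. Some of the $H_\ell$ may vanish. We allow $L=\infty$ if $I$ is finite and continuous. We call $I$ *Fisher consistent* if all its maximizers belong to $\mathcal S$, and write $I_{\mathcal S}$ for its maximum over $\mathbb S\cap\mathcal S$.

Let $\phi_0,\phi_1,\ldots$ be the orthonormal polynomials of the variable $b^{\mathsf T}U$. They are Gegenbauer polynomials, and $b\mapsto\phi_\ell(b^{\mathsf T}u)$ is a spherical harmonic of degree $\ell$ for each $u\in\mathbb S$. Hence the following are harmonic indices, unless they vanish identically.

**Example 1.** Let $E(Y^2)<\infty$ and $H_\ell(b)=E\{Y\phi_\ell(b^{\mathsf T}U)\}$. Then

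$$I(b)=\operatorname{var}(Y)-\min_{\deg g\le L}E\{Y-g(b^{\mathsf T}U)\}^2.\tag{2.2}$$

We call this the *least squares index*. For $L=\infty$ it is $\operatorname{var}\{E(Y\mid b^{\mathsf T}U)\}$, the criterion of projection pursuit regression. Maximizing the term $\ell=2$ alone gives the leading direction of pHd applied to $U$. Taking $H_\ell(b)=E\{Y\phi_\ell(b^{\mathsf T}U)\mid R\}$ instead, as an element of $L^2$, corresponds to fitting a polynomial in $b^{\mathsf T}X$ whose coefficients depend on $R$. In this example, (1.1) can be weakened to $E(Y\mid X)=E(Y\mid PX)$.

**Example 2.** For any response, finite $L$ and constants $c_\ell$, let $H_\ell(b)=c_\ell E\{\phi_\ell(b^{\mathsf T}U)\mid Y\}$, as an element of $L^2$. The first term gives sliced inverse regression (Li (1991)) applied to $U$. The others use higher inverse moments.

If $d=1$ and the unit vector $\beta$ spans $\mathcal S$, then $H_\ell(b)=H_\ell(\beta)\phi_\ell(\beta^{\mathsf T}b)/\phi_\ell(1)$. Since $|\phi_\ell|<|\phi_\ell(1)|$ on $(-1,1)$, every harmonic index is then Fisher consistent. The question is therefore about $d\ge2$.

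## 3. Fisher Consistency in Finite Dimensions

We write $D$ for $D(p,L)$ when there is no ambiguity.

**Theorem 1.** *If $L<\infty$ and $d<D$, then every harmonic index of order $L$ satisfies*

$$I(b)\le\Big\{1-\Big(1-\frac dD\Big)s(b)\Big\}I_{\mathcal S}\qquad\text{for all }b\in\mathbb S.\tag{3.1}$$

*In particular, it is Fisher consistent.*

For $L=2$, the condition is equivalent to $p>2d$. For any $L\ge2$, it holds if $p>Ld$.

Some predictors need no projection. A Pearson Type II vector with shape parameter $\kappa$ is, up to scale, a marginal of the uniform distribution on the sphere in $\mathbb R^N$, provided $N=p+2\kappa+2$ is an integer. For it, Theorem 1 applies to polynomial least squares on $X$ itself, with $D(N,L)$ in place of $D$.

The idea of the proof is as follows. At a maximizer outside $\mathcal S$, the Laplacian on the sphere must be supplied by only $d$ tangent directions. The classical Bernstein inequality bounds the contribution of each, but it leads to a requirement of order $p>dL^2$. The correct order comes from the next inequality, which takes into account how the mass is divided among the degrees.

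**Lemma 1.** *For $\ell=1,\ldots,L$, let $f_\ell$ be a trigonometric polynomial of degree at most $\ell$ with values in a real Hilbert space. Suppose that $\sum_\ell\|f_\ell(t)\|^2$ attains its maximum at $t=0$, and let $a_k=\{\sum_{\ell\ge k}\|f_\ell(0)\|^2\}^{1/2}$. Then*

$$-\sum_{\ell=1}^L\langle f_\ell(0),f_\ell''(0)\rangle\le(a_1+\cdots+a_L)^2.\tag{3.2}$$

Its proof uses the degree reduction familiar from paraunitary filter banks and quantum signal processing (Vaidyanathan (1993); Haah (2019)). Other extremal problems under a constraint on $\sum_\ell f_\ell^2$ arise in optimal design; see Dette and Studden (1997).

Theorem 1 gives the parametric rate without assuming that the maximizer is unique.

**Corollary 1.** *Under the conditions of Theorem 1, let $\hat I$ be a continuously differentiable random function with $\sup_{\mathbb S}(|\hat I-I|+\|\nabla\hat I-\nabla I\|)=O_P(n^{-1/2})$. Then any maximizer $\hat b$ of $\hat I$ satisfies $\|Q\hat b\|=O_P(n^{-1/2})$.*

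The assumption holds for the least squares index if each $E\{Y\phi_\ell(b^{\mathsf T}U)\}$ is replaced by an average over $n$ independent copies of $(U,Y)$. The theorem also extends to fits with several directions.

**Corollary 2.** *Let $E(Y^2)<\infty$, $L<\infty$, $1\le k\le p-2$ and $d<D(p-k+1,L)$. If $(B,g)$ minimizes $E\{Y-g(B^{\mathsf T}U)\}^2$ over $p\times k$ matrices $B$ and polynomials $g$ of degree at most $L$, then $g(B^{\mathsf T}U)$ is a function of $PU$.*

Equality is attainable in (3.2), and the extremal polynomials produce counterexamples.

**Theorem 2.** *Let $L<\infty$, $d>D+1$ and $E(R^{2L})<\infty$. There is a response $Y$, a polynomial of degree at most $L$ in $PX$, for which no maximizer of the least squares index of order $L$ belongs to $\mathcal S$. The same response has this property for every larger order, including $\infty$.*

Thus only the values of $d$ in $[D,D+1]$ are left undecided. For instance, if $p=10$ and $d=3$, a cubic link is always Fisher consistent, while a link of degree seven can fail.

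## 4. Unrestricted Links

Since $D(p,L)\to0$ as $L\to\infty$, Theorem 2 shows that projection pursuit regression on the sphere can miss $\mathcal S$ whenever $2\le d<p$. The size of the miss can nevertheless be bounded uniformly.

**Theorem 3.** *Let $d\ge2$.*

*(i) Every maximizer $b$ of a harmonic index of any order $L\le\infty$ satisfies*

$$s(b)<\frac{4d^2\log p}{p}.\tag{4.1}$$

*(ii) There are constants $c_d>0$ and $p_d$ with the following property. If $p\ge p_d$ and $R$ has all its moments, there is a response $Y$, a polynomial in $PX$, for which every maximizer of $\operatorname{var}\{E(Y\mid b^{\mathsf T}U)\}$ satisfies $s(b)\ge c_d/p$.*

The bound (4.1) does not depend on the response. The regression function may be discontinuous, and the fraction of its variance explained by the best direction may be arbitrarily small. We have not determined whether the logarithm is needed.

## 5. The Critical Order in High-Dimensional Cases

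For $d\ge2$, let $L^*(p,d)$ be the largest $L$ such that every harmonic index of order $L$ is Fisher consistent. Indices of order one always are, because $H_1$ is a linear function of $Pb$. Theorem 2 shows that $L^*$ is finite.

If $L/p\to\alpha$, then $1/D\to\frac12\log(1+2\alpha)$. Theorems 1 and 2 therefore place the limit points of $L^*/p$ between $(e^{2/d}-1)/2$ and $(e^{2/(d-1)}-1)/2$. The upper value is the right one.

**Theorem 4.** *For every fixed $d\ge2$,*

$$\lim_{p\to\infty}\frac{L^*(p,d)}p=\alpha_d,\qquad\alpha_d=\frac{e^{2/(d-1)}-1}{2}.\tag{5.1}$$

*The limit is the same if only least squares indices are considered, along any sequence of spherical predictors that have all their moments.*

The critical order is about $3.19p$ for $d=2$ and $0.86p$ for $d=3$. It does not depend on the radial distribution.

## 6. Kernel Matrices

For a single moment of order one or two, maximizing the index can be an eigenvalue problem, as in sliced inverse regression and pHd. At higher orders, one may instead collect the moments in the kernel matrix

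$$M=\Big(\sum_{\ell=1}^LE\langle\partial_iH_\ell(U),\partial_jH_\ell(U)\rangle\Big)_{1\le i,j\le p},\tag{6.1}$$

where the derivatives are taken in $\mathbb R^p$. For pHd this is a multiple of the square of the usual matrix. In contrast with Theorem 2, the threshold for $M$ does not grow with the order.

**Theorem 5.** *Let $L<\infty$ and $p>2d$. Then $\mathcal S$ is spanned by eigenvectors of $M$, with eigenvalues $\lambda_1\ge\cdots\ge\lambda_d$, and $M$ acts on $\mathcal S^\perp$ as a scalar $\lambda_0$ with*

$$0\le\lambda_0\le\frac{\lambda_1+\cdots+\lambda_d}{p-d}.$$

*Hence every leading eigenvector lies in $\mathcal S$. The $d$ leading eigenvectors span $\mathcal S$ if $(p-d)\lambda_d>\lambda_1+\cdots+\lambda_d$.*

In practice, then, the best direction of a fit of order $L$ can be used when $d<D(p,L)$. At higher orders its population bias is bounded by (4.1), and the leading eigenvector of (6.1) has none if $p>2d$. Fisher consistency does not imply that a criterion of finite order detects every direction in $\mathcal S$.

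## Appendix

We use standard facts about spherical harmonics (Dai and Xu (2013), Chapter 1). The Laplacian $\Delta_{\mathbb S}$ at a point is the sum of the second derivatives along $p-1$ orthogonal great circles. A spherical harmonic $H$ of degree $\ell$ satisfies

$$\Delta_{\mathbb S}H=-\ell(\ell+p-2)H,\qquad E\{H(U)\phi_j(b^{\mathsf T}U)\}=1(j=\ell)\,H(b)/\phi_\ell(1).$$

Put $\omega_k=p+2k-3$, so that $\omega_1+\cdots+\omega_\ell=\ell(\ell+p-2)$. For $a_k$ as in Lemma 1, summation by parts and the Cauchy–Schwarz inequality give

$$W:=\sum_{k=1}^L\omega_ka_k^2=\sum_{\ell=1}^L\ell(\ell+p-2)\|f_\ell(0)\|^2,\qquad\Big(\sum_{k=1}^La_k\Big)^2\le\frac WD.\tag{A.1}$$

Write a point of $\mathbb R^p$ as $(x,y)\in\mathcal S\times\mathcal S^\perp$. An invariant polynomial has the form $\sum_j\|y\|^{2j}h_j(x)$. It is harmonic if and only if $\Delta h_j+(2j+2)(2j+m)h_{j+1}=0$ for all $j$. Thus each homogeneous polynomial $h$ on $\mathcal S$ has exactly one invariant harmonic extension,

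$$H(x,y)=\sum_{j\ge0}\frac{(-\|y\|^2/4)^j}{j!\,(m/2)_j}\,\Delta^jh(x),\tag{A.2}$$

where $(\cdot)_j$ is the rising factorial. On $\mathbb S$ we have $\|y\|^2=1-\|x\|^2$, so $H$ is there a polynomial in $x$ alone, of no larger degree.

We also use coordinates $(\xi,s)$, defined by $x=(1-s)^{1/2}\xi$ with $\xi\in\mathbb S\cap\mathcal S$, and we set $s=\sin^2\theta$. Invariant polynomials are smooth in $(\xi,s)$ for $0\le s<1$.

*Proof of Lemma* 1. We may take the space to be finite-dimensional, and we complexify it. Let $F=\sum_\ell\|f_\ell\|^2$. By the Fejér–Riesz theorem, $F(0)-F(t)=|r(t)|^2$ for a complex trigonometric polynomial $r$ of degree at most $L$, and $r(0)=0$. Appending $r$ to $f_L$ as a new coordinate changes neither side of (3.2), and makes $F$ constant. Then $F''(0)=0$ shows that the left side of (3.2) equals $\|f'(0)\|^2$, where $f=(f_1,\ldots,f_L)$.

It remains to prove that $\|f'(0)\|\le a_1+\cdots+a_L$ whenever $\|f\|$ is constant. We allow an additional constant component $f_0$ and use induction on $L$. The case $L=0$ is trivial.

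Consider $g(t)=\sum_jc_je^{ijt}$, with $j\in\{-\nu,-\nu+1,\ldots,\nu\}$ and $2\nu$ a positive integer. If $\|g\|^2$ has no term of frequency $2\nu$, then $c_\nu\perp c_{-\nu}$. Let $\Pi$ be the orthogonal projection onto the span of $c_\nu$, and set

$$\tilde g(t)=e^{-it/2}\,\Pi g(t)+e^{it/2}\{g(t)-\Pi g(t)\}.$$

The frequencies of $\tilde g$ lie in $\{-\nu+\frac12,\ldots,\nu-\frac12\}$. Moreover,

$$\|\tilde g(t)\|=\|g(t)\|,\qquad\tilde g(0)=g(0),\qquad\|\tilde g'(0)-g'(0)\|=\|g(0)\|/2.$$

Since $\|f\|$ is constant, $\|f_L\|^2$ has degree at most $2L-2$. We can therefore apply this operation to $f_L$ twice, with $\nu=L$ and then $\nu=L-\frac12$. The result has degree at most $L-1$, the same pointwise norm as $f_L$, and the same value at zero. Its derivative at zero differs from $f_L'(0)$ by at most $a_L$ in norm. Join it to $f_{L-1}$ as a single component. This leaves $a_1,\ldots,a_{L-1}$ unchanged, and the induction hypothesis completes the proof. ∎

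*Proof of Theorem* 1. Let $\varepsilon=(1-d/D)I_{\mathcal S}$, and let $b$ maximize $I+\varepsilon s$ over $\mathbb S$. We must show that the maximum is at most $I_{\mathcal S}$. This is clear if $b\in\mathcal S$, so assume $s=s(b)>0$. Define

$$G(w)=\sum_\ell\langle H_\ell(b),H_\ell(w)\rangle,\qquad w\in\mathbb S,$$

and write $G(w)=g(Pw)$ with $g$ a polynomial. Put

$$a_1^2=I(b)+\varepsilon s,\qquad a_k^2=\sum_{\ell\ge k}\|H_\ell(b)\|^2\quad(k\ge2),\qquad W=\sum_k\omega_ka_k^2.$$

Then

$$-\Delta_{\mathbb S}G(b)=W-(p-1)\varepsilon s.\tag{A.3}$$

For a unit tangent vector $v$ at $b$, let $G_{vv}$ be the second derivative of $G$ at $t=0$ along $w_t=b\cos t+v\sin t$.

First take $m-1$ orthonormal vectors $v$ in $\mathcal S^\perp$ that are orthogonal to $Qb$. Viewed as a function on the unit ball of $\mathcal S$, $I+\varepsilon s$ has an interior maximum at $x=Pb$. Hence $\nabla g(x)=\varepsilon x$. Since $Pw_t=x\cos t$, we obtain $-G_{vv}=x^{\mathsf T}\nabla g(x)=\varepsilon(1-s)$.

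Complete these vectors to an orthonormal tangent basis, which takes $d$ more vectors. For each of them, apply Lemma 1 to

$$f_1(t)=(H_1(w_t),\varepsilon^{1/2}Qw_t),\qquad f_\ell(t)=H_\ell(w_t)\quad(\ell\ge2).$$

With (A.1), this gives $-G_{vv}\le-G_{vv}+\varepsilon s\le W/D$.

Summing over the basis and using (A.3),

$$W\le\frac dDW+(p-1)\varepsilon s+(m-1)\varepsilon(1-s)\le\frac dDW+(p-1)\varepsilon.$$

Thus $W\le(p-1)I_{\mathcal S}$. Since $W\ge(p-1)a_1^2$, the maximum $a_1^2$ is at most $I_{\mathcal S}$. This proves (3.1). As $I$ is not identically zero, $I_{\mathcal S}>0$, and Fisher consistency follows. ∎

*Proof of Corollary* 1. By (3.1), $\partial_sI(\xi,0)\le-(1-d/D)I_{\mathcal S}$ at every maximizer $\xi$ of $I$. The set of maximizers is compact, so it has a neighborhood on which $s\le1/2$ and $\partial_sI\le-c$, for some $c>0$. There,

$$\|\nabla I\|\ge2\{s(1-s)\}^{1/2}|\partial_sI|\ge c\,s^{1/2}.$$

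By uniform convergence, $\hat b$ lies in this neighborhood with probability tending to one. Since $\nabla\hat I(\hat b)=0$ on the sphere, $\nabla I(\hat b)=O_P(n^{-1/2})$. ∎

*Proof of Corollary* 2. For a subspace $T$, let $\rho(T)$ be the least squares risk over polynomials of degree at most $L$ in the projection of $U$ onto $T$. The column space of $B$ is contained in a subspace $T$ that minimizes $\rho$ among subspaces of dimension $k$. Orthogonal projections in $L^2$ are unique, so it suffices to show $\rho(T\cap\mathcal S)=\rho(T)$. We use induction on $k$, the case $k=0$ being trivial.

Suppose $T\not\subset\mathcal S$. Choose a hyperplane $T'$ of $T$ that contains $T\cap\mathcal S$, and a unit vector $b_0\in T$ orthogonal to $T'$. Write $U=Z+(1-\|Z\|^2)^{1/2}V$, where $Z\in T'$ and $V$ is independent of $Z$ and uniform on the unit sphere of $T'^\perp$. Let $\psi_\ell$ be the analog of $\phi_\ell$ in dimension $p-k+1$.

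For a unit vector $b\perp T'$, the polynomials of degree at most $L$ in $(Z,b^{\mathsf T}U)$ form the orthogonal sum, over $0\le\ell\le L$, of the spaces

$$\{e(Z)(1-\|Z\|^2)^{\ell/2}\psi_\ell(b^{\mathsf T}V):\deg e\le L-\ell\}.$$

Orthonormal bases of these spaces can be formed with polynomials $e$ that do not depend on $b$. The corresponding coefficients of $Y$ are spherical harmonics of degree $\ell$ in $b$. They are invariant with respect to $\mathcal S'=(\mathcal S+T')\cap T'^\perp$, which has dimension at most $d$. Hence

$$b\mapsto\rho(T')-\rho(T'+\operatorname{span}b)$$

is either zero or a harmonic index on the sphere of $T'^\perp$. It is zero if $\mathcal S'=\{0\}$, and it is maximized at $b_0$.

If it were nonzero, Theorem 1 would give $b_0\in\mathcal S+T'$. Then $b_0\in(T\cap\mathcal S)+T'=T'$, which is false. Thus $\rho(T')=\rho(T)$, and $T'$ is optimal among subspaces of dimension $k-1$. Since $T'\cap\mathcal S=T\cap\mathcal S$ and $D$ increases with its first argument, the induction hypothesis applies. ∎

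*Proof of Theorem* 2. Note that $d\ge2$. Let $a_k=\omega_1/\omega_k$ for $k\le L$, $a_{L+1}=0$, and $r_k=a_{k+1}/a_k$. Starting from $u_0=1$ and $v_0=0$, define for $k=1,\ldots,L$

$$\tilde u_k=u_{k-1}\cos t-v_{k-1}\sin t,\qquad v_k=u_{k-1}\sin t+v_{k-1}\cos t,$$

$$u_k=r_k\tilde u_k,\qquad f_k=(1-r_k^2)^{1/2}\tilde u_k.$$

Each step preserves the sum of squares, and $u_L=0$. Induction gives

$$\sum_kf_k^2=1-v_L^2,\qquad f_k(0)^2=a_k^2-a_{k+1}^2,\qquad v_L(0)=0,\qquad v_L'(0)=\sum_ka_k.$$

Also $f_k(t)=F_k(\cos t,\sin t)$, where $F_k$ is a homogeneous polynomial of degree $k$ that is even in its second argument.

In orthonormal coordinates on $\mathcal S$, let $H_k$ be the extension (A.2) of the polynomial $F_k\{x_1,(x_2^2+\cdots+x_d^2)^{1/2}\}$, and let $I=\sum_kH_k^2$. Then $I_{\mathcal S}=I(e_1)=1$. Each $H_k$ is unchanged when all coordinates except the first change sign, so its spherical gradient vanishes at $e_1$. Hence

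$$\Delta_{\mathbb S}I(e_1)=-2\sum_k\omega_ka_k^2=-2\omega_1^2/D.$$

Along each of the $d-1$ coordinate great circles through $e_1$ in $\mathcal S$, the second derivative of $I$ is $-2v_L'(0)^2=-2\omega_1^2/D^2$. Along each of the other $m$, it is $2\partial_sI(e_1,0)$. Therefore

$$\partial_sI(e_1,0)=\frac{(p-1)^2}{mD}\Big(\frac{d-1}D-1\Big)>0.\tag{A.4}$$

Thus $\max I>I_{\mathcal S}$, and no maximizer lies in $\mathcal S$.

To realize $I$ as a least squares index, write $\sum_\ell\phi_\ell(1)H_\ell(U)=\sum_{j=0}^Lg_j(PU)$ with $g_j$ homogeneous of degree $j$. Let $Y=\sum_jg_j(PX)/E(R^j)$. Then $E(Y^2)<\infty$ and $E(Y\mid U)=\sum_\ell\phi_\ell(1)H_\ell(U)$. Consequently $E\{Y\phi_\ell(b^{\mathsf T}U)\}$ equals $H_\ell(b)$ for $1\le\ell\le L$, and is zero for $\ell>L$. ∎

The next lemma says that invariant harmonics vary slowly with $s$ near $\mathcal S$.

**Lemma 2.** *Fix $d\ge2$ and $\alpha>0$. Let $p\ge4d$ and $1\le J\le\alpha p$. Let $H=(H_\ell)$ be a family of invariant spherical harmonics of degrees $\ell\le J$, with $\|H\|\le1$ on $\mathbb S$. Then, for $0\le s\le1/4$,*

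$$\|\partial_sH\|\le CJ,\qquad\|\partial_s^2H\|\le CJ^2,$$

*where $C$ depends only on $d$ and $\alpha$.*

*Proof.* Let $\Delta_\xi$ be the Laplacian on $\mathbb S\cap\mathcal S$, let $\Lambda$ multiply $H_\ell$ by $\ell(\ell+p-2)$, and put $A=(1-s)^{-1}\Delta_\xi+\Lambda$. The eigenvalue equation and its derivative in $s$ read

$$4s(1-s)H_{ss}+2(m-ps)H_s=-AH,$$

$$4s(1-s)H_{sss}+\{4(1-2s)+2(m-ps)\}H_{ss}=(2p-A)H_s-(1-s)^{-2}\Delta_\xi H.$$

For fixed $s$, both $H$ and $H_s$ are polynomials of degree at most $J$ in $\xi$. On such polynomials, Bernstein's inequality along great circles shows that $\Delta_\xi$ has norm at most $(d-1)J^2$ for the supremum norm. So $A$ has norm at most $CpJ$.

Both equations have the form $4s(1-s)V_s+c(s)V=Z$, with $c(s)\ge p$ for $s\le1/4$. At a point where $\|V\|$ is largest over all $\xi$ and $0\le s\le1/4$, we have $s\langle V,V_s\rangle\ge0$. Hence $\sup\|V\|\le\sup\|Z\|/p$. Apply this to $V=H_s$ and then to $V=H_{ss}$. ∎

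*Proof of Theorem* 3. (i) Suppose $s=s(b)\ge4d^2(\log p)/p$. We show that $I(b)<I_{\mathcal S}$. Note that $I_{\mathcal S}>0$ by (A.2). Since $s\le1$, we have $p\ge4d^2\log p$, and in particular $p\ge2d+4$.

Let $\ell_1=\lceil p/(2d)\rceil$. Then $d/D(p,\ell_1-1)\le d(\ell_1-1)/(p-1)\le1/2$, so Theorem 1 gives

$$\sum_{\ell<\ell_1}\|H_\ell(b)\|^2\le(1-s/2)I_{\mathcal S}.\tag{A.5}$$

For the higher degrees, define the Gegenbauer polynomials $C_\ell$ by $(1-2rt+r^2)^{-d/2}=\sum_\ell r^\ell C_\ell(t)$. On $[-1,1]$ we have $|C_\ell|\le C_\ell(1)\le(\ell+1)^{d-1}$. Let $\sigma$ be the uniform probability measure on $\mathbb S\cap\mathcal S$. Let $B$ have the Beta$(1,q)$ distribution with $q=m/2-1$, and put $\varrho^2=\|x\|^2+B\|y\|^2$. We claim that

$$H_\ell(x,y)=E\int H_\ell(\xi)\,\varrho^\ell\,C_\ell(\xi^{\mathsf T}x/\varrho)\,d\sigma(\xi).\tag{A.6}$$

The version with $m=2$ and $B=1$ is a known ridge representation (see Petrushev (1998)), which we verify first. In that case the right side is an invariant homogeneous harmonic polynomial on $\mathbb R^{d+2}$. The generating function of $C_\ell$ is the Poisson kernel of $\mathbb S\cap\mathcal S$ divided by $1-r^2$. So $C_\ell$ is the sum of the reproducing kernels of degrees $\ell,\ell-2,\ldots$ on that sphere, and the two sides agree at $y=0$. They agree everywhere by uniqueness in (A.2). For our $m$, we have $E(B^j)=(1)_j/(m/2)_j$. Replacing $\|y\|^2$ by $B\|y\|^2$ and averaging therefore converts (A.2) for $m=2$ into (A.2) for $m$. This proves (A.6).

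At the point $b$, we have $\varrho^2=1-sV$, where $V=1-B$ has density $qv^{q-1}$ on $(0,1)$. Take $\nu=d\log p$, so that $d\le\nu\le p/8\le q/2$. The inequality $e^{-z}\le\{\nu/(ez)\}^\nu$ for $z>0$ gives

$$E(\varrho^\ell)\le E(e^{-\ell sV/2})\le\Big(\frac{2\nu}{e\ell s}\Big)^\nu\frac q{q-\nu}\le2\Big(\frac{2\nu}{e\ell s}\Big)^\nu.$$

The sequence $(\ell+1)^{d-1}\ell^{-\nu}$ is decreasing, $\ell_1s\ge2\nu$, and $\ell_1+1\le p$. Hence, for every $\ell\ge\ell_1$, (A.6) yields

$$\|H_\ell(b)\|\le2p^{d-1}e^{-\nu}\int\|H_\ell\|\,d\sigma=\frac2p\int\|H_\ell\|\,d\sigma.$$

Squaring and summing, $\sum_{\ell\ge\ell_1}\|H_\ell(b)\|^2\le4I_{\mathcal S}/p^2$. With (A.5), this gives $I(b)\le(1-s/2+4/p^2)I_{\mathcal S}<I_{\mathcal S}$.

(ii) Fix $\alpha=\alpha_d+1$, with $\alpha_d$ as in (5.1), and let $L=\lfloor\alpha p\rfloor$. Then $D$ tends to a limit in $(0,d-1)$. Take the response of Theorem 2, for which $I_{\mathcal S}=I(e_1)=1$. By (A.4), $\partial_sI(e_1,0)\ge cp$ for large $p$. Here and below, constants depend only on $d$.

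Let $I^*=\max I$. Lemma 2 gives $|\partial_sI|\le CpI^*$ and $|\partial_s^2I|\le Cp^2I^*$ for $s\le1/4$. Taylor's formula at $s=\tau/p$ gives

$$I^*\ge1+c\tau-C\tau^2I^*.$$

Choosing a small fixed $\tau$, we obtain $I^*\ge1+c'$ with $c'>0$. At any maximizer with $s\le1/4$, we have $I^*\le1+CpsI^*$. Hence $s\ge c'/\{(1+c')Cp\}$, which proves the claim. ∎

*Proof of Theorem* 4. If $\alpha>\alpha_d$ and $L=\lfloor\alpha p\rfloor$, then $d>D+1$ for large $p$. Theorem 2 supplies a least squares index that is not Fisher consistent.

Now let $0<\alpha<\alpha_d$ and $L=\lfloor\alpha p\rfloor$. There is $\eta>0$ such that $(d-1)/D\le1-\eta$ for large $p$. Suppose that a harmonic index of order $L$ has a maximizer $b$ with $s=s(b)>0$, and normalize it so that $I(b)=1$. By Theorem 3(i), $s\le4d^2(\log p)/p$, which is below $1/4$ for large $p$.

Define $G$ and $W$ as in the proof of Theorem 1, with $\varepsilon=0$. Then $-\Delta_{\mathbb S}G(b)=W\ge p-1$. The directional estimates in that proof did not use $d<D$. Thus the $m-1$ directions in $\mathcal S^\perp$ contribute zero to $W$, and the $d-1$ directions in $\mathcal S$ orthogonal to $Pb$ contribute at most $(d-1)W/D$.

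The remaining direction is that of increasing $\theta$. Since $G_s=\frac12\partial_sI=0$ at $b$, we get

$$\eta W\le|G_{\theta\theta}|=4s(1-s)|G_{ss}|.\tag{A.7}$$

Split $G_{ss}=\sum_\ell\langle H_\ell(b),\partial_s^2H_\ell(b)\rangle$ at $\ell=p^{1/2}$, and apply Lemma 2 to each block. The lower block contributes at most $Cp$ in absolute value. For the upper block, (A.1) gives

$$\sum_{\ell>p^{1/2}}\|H_\ell(b)\|^2\le Wp^{-3/2},$$

so it contributes at most $Cp^2(Wp^{-3/2})^{1/2}$. Dividing (A.7) by $W$ and using $W\ge p-1$,

$$\eta\le C\,\frac{\log p}p\Big(\frac pW+\frac{p^{5/4}}{W^{1/2}}\Big)\le C'\,\frac{\log p}{p^{1/4}}.$$

The constants depend only on $d$ and $\alpha$, so this is impossible for large $p$. ∎

*Proof of Theorem* 5. The matrix $M$ is nonzero and positive semidefinite, and it commutes with every orthogonal map that fixes $\mathcal S$ pointwise. Hence it preserves $\mathcal S$ and is scalar on $\mathcal S^\perp$. It remains to show $\operatorname{tr}(QM)\le\operatorname{tr}(PM)$. By additivity, it suffices to consider one real invariant harmonic $h$ of degree $\ell$.

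On harmonic polynomials of a fixed degree, the inner product of $L^2(\mathbb S)$ is a constant multiple of the Fischer inner product. In the latter, $\partial_i$ is adjoint to multiplication by the $i$th coordinate. We use it, and set $N_x=x^{\mathsf T}\nabla_x$ and $N_y=y^{\mathsf T}\nabla_y$. The operator identity $-\sum_{i<j}(x_i\partial_j-x_j\partial_i)^2=N_x(N_x+d-2)-\|x\|^2\Delta_x$ gives

$$0\le\sum_{i<j\le d}\|(x_i\partial_j-x_j\partial_i)h\|^2=\langle N_x(N_x+d-2)h,h\rangle-\|\Delta_xh\|^2.$$

The corresponding expression in $y$, with $m$ in place of $d$, is zero by invariance. Also $\Delta_xh=-\Delta_yh$ and $(N_x^2-N_y^2)h=\ell(N_x-N_y)h$. Subtracting the two expressions,

$$(\ell+m-2)\|\nabla_yh\|^2\le(\ell+d-2)\|\nabla_xh\|^2.$$

Since $m>d$, it follows that $\|\nabla_yh\|^2\le\|\nabla_xh\|^2$. Thus $m\lambda_0\le\lambda_1+\cdots+\lambda_d\le d\lambda_1$, which gives $\lambda_0<\lambda_1$ and the last assertion. ∎

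## References

Bietti, A., Bruna, J. and Pillaud-Vivien, L. (2023). On learning Gaussian multi-index models with gradient flow. arXiv:2310.19793.

Bruna, J., Pillaud-Vivien, L. and Zweig, A. (2023). On single index models beyond Gaussian data. arXiv:2307.15804.

Cook, R. D. (1998). *Regression Graphics*. Wiley, New York.

Dai, F. and Xu, Y. (2013). *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, New York.

Dette, H. and Studden, W. J. (1997). *The Theory of Canonical Moments with Applications in Statistics, Probability, and Analysis*. Wiley, New York.

Friedman, J. H. and Stuetzle, W. (1981). Projection pursuit regression. *Journal of the American Statistical Association* **76**, 817–823.

Haah, J. (2019). Product decomposition of periodic functions in quantum signal processing. *Quantum* **3**, 190.

Hall, P. and Li, K.-C. (1993). On almost linearity of low dimensional projections from high dimensional data. *The Annals of Statistics* **21**, 867–889.

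Hokanson, J. M. and Constantine, P. G. (2018). Data-driven polynomial ridge approximation using variable projection. *SIAM Journal on Scientific Computing* **40**, A1566–A1589.

Latourelle-Vigeant, H. and Misiakiewicz, T. (2026). Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959.

Li, B. and Wang, S. (2007). On directional regression for dimension reduction. *Journal of the American Statistical Association* **102**, 997–1008.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction (with discussion). *Journal of the American Statistical Association* **86**, 316–342.

Li, K.-C. (1992). On principal Hessian directions for data visualization and dimension reduction: another application of Stein's lemma. *Journal of the American Statistical Association* **87**, 1025–1039.

Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. *The Annals of Statistics* **17**, 1009–1052.

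Luo, R., Wang, H. and Tsai, C.-L. (2009). Contour projected dimension reduction. *The Annals of Statistics* **37**, 3743–3778.

Luo, W. (2018). On the second-order inverse regression methods for a general type of elliptical predictors. *Statistica Sinica* **28**, 1415–1436.

Petrushev, P. P. (1998). Approximation by ridge functions and neural networks. *SIAM Journal on Mathematical Analysis* **30**, 155–189.

Steinberger, L. and Leeb, H. (2018). On conditional moments of high-dimensional random vectors given lower-dimensional projections. *Bernoulli* **24**, 565–591.

Vaidyanathan, P. P. (1993). *Multirate Systems and Filter Banks*. Prentice Hall, Englewood Cliffs.

Wang, H., Ni, L. and Tsai, C.-L. (2008). Improving dimension reduction via contour-projection. *Statistica Sinica* **18**, 299–311.

Yin, X., Li, B. and Cook, R. D. (2008). Successive direction extraction for estimating the central subspace in a multiple-index regression. *Journal of Multivariate Analysis* **99**, 1733–1757.
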